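# The Memory Cost of Learning Automaton Schemes in Fuzzy Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learning automaton (LA) searches for the best of $R$ actions by interacting with a random environment. In a fuzzy environment the feedback has $Q+1$ levels, and a common treatment is to pass to a binary environment with the same expected rewards. This paper determines what the levels are worth to an LA with finitely many states. The memory needed is governed by the relative gap $\gamma$, the difference between two expected rewards divided by the mean absolute difference between the two feedback signals.

We propose the signed-digit LA (SDLA). It needs no knowledge of the feedback laws and is $\epsilon$-optimal. In every environment with $\gamma\le1/2$, its error exponent is within a factor $O(R^2\log Q)$ of the best possible. On a natural class of two-action environments it uses $O(\log Q)$ states, which is optimal up to a factor $\log\log Q$. On the same class, every scheme based on the binary transformation needs $\Omega(Q)$ states, and every scheme of Tsetlin's type needs $\Omega(Q/\log Q)$. We also find, for every $R$ and with the exact leading constant, the number of states needed when all feedback laws are close to a given law. The constant is an explicit mean absolute deviation.

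*Keywords:* Learning automaton, Finite memory, Fuzzy environment

## 1. Introduction

A learning automaton (LA) repeatedly selects an action, receives random feedback, and changes its internal state, with the aim of settling on the action of highest expected reward [1]. The subject began with Tsetlin's discovery that finitely many states can bring the accuracy close to one [2]. Fixed structure stochastic automata (FSSA) have finitely many states, and so do the discretized reward-inaction versions of variable structure stochastic automata (VSSA) [3]. For all such schemes, a basic question is how much accuracy a given number of states can buy.

Most of the theory concerns P-model environments, whose feedback is a reward or a penalty. Jamalian et al. [4] and Jiang and Li [5] designed FSSA for three feedback levels. Di, Li, and Li [6] treated any number of levels under the name of fuzzy environments, also known as Q-model environments. They showed that a fuzzy environment can be transformed into a binary one with the same optimal action, and they built the scheme BIFLA on this observation.

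However, two environments with the same optimal action need not be equally hard. One would like to know how much the transformation gives up, and whether an automaton can recover that amount without being told the environment. We know of no earlier answer in terms of memory. The contributions of this paper are as follows.

1. We present the signed-digit LA (SDLA). It is $\epsilon$-optimal, and its error decays at a rate set by the relative gap of the environment (Theorem 2). No $\epsilon$-optimal scheme improves this rate by more than a factor $O(R^2\log Q)$ in any environment with relative gap at most $1/2$ (Theorem 3).

2. We prove an exponential separation in $Q$ between SDLA and two established designs, the binary transformation and Tsetlin's branch structure. We also show that the dependence of SDLA on $Q$ is nearly optimal (Theorem 4).

3. We determine the exact memory cost near any feedback law $\mathbf d$ (Theorem 5). For accuracy $1-\epsilon$ at a small gap $\Delta$, it is asymptotically
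$$\frac{\sigma_R(\mathbf d)}{\Delta}\log\frac{(R-1)(1-\epsilon)}{\epsilon}$$
states, where $\sigma_R$ is defined in (3). This gives the exact local loss of the binary transformation, which can be arbitrarily large.

Section 2 formulates the problem and reviews finite-state schemes. Section 3 presents the scheme and the proofs. Section 4 evaluates the results on examples, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Formulation of the Problem

Following [6], a fuzzy environment is a triplet $\langle A,B,\mathbf D\rangle$.

- $A=\{\alpha_1,\dots,\alpha_R\}$, with $R\ge2$, is the set of actions.
- $B=\{\beta_0,\dots,\beta_Q\}$, with $\beta_q=q/Q$, is the set of feedback levels.
- $\mathbf D$ has rows $\mathbf d_1,\dots,\mathbf d_R$. Action $\alpha_r$ returns $\beta_q$ with probability $d_{r,q}$, independently of the past.

Let $X_r\sim\mathbf d_r$ be independent, with means $\xi_r$. When there is a unique optimal action $\alpha_*$, we put
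$$\Delta_r=\xi_*-\xi_r,\qquad \rho_r=\mathrm E|X_*-X_r|,\qquad \gamma(\mathbf D)=\min_{r\ne*}\frac{\Delta_r}{\rho_r}\in(0,1]. \tag{1}$$
We call $\gamma(\mathbf D)$ the *relative gap*.

An *$N$-state automaton* starts from a fixed distribution on $N$ states. In state $s$ it selects $\alpha_r$ with probability $p_s(r)$. On feedback $\beta_q$ it moves to $s'$ with probability $F(s'|s,r,q)$. It has no clock or other memory. As in [7, 8], these probabilities may be arbitrary.

The states form a Markov chain, so the frequencies
$$\nu_{\mathbf D}(r)=\lim_{t\to\infty}\frac1t\sum_{t'=1}^{t}\Pr\{\alpha(t')=\alpha_r\} \tag{2}$$
exist. The *accuracy* is $\nu_{\mathbf D}(*)$. For an absorbing scheme, it is the probability of correct convergence. A sequence of automata is *$\epsilon$-optimal* if, in every environment, the frequency of every suboptimal action tends to zero. Logarithms are natural unless a base is shown.

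### 2.2. Finite-State Schemes in P-model and Other Environments

The two-action automata of Tsetlin, Krinsky, and Krylov [1, 2] share one structure. Each state selects a fixed action, every switch to $\alpha_r$ leads to one fixed state, and the chain is irreducible when all $d_{r,q}$ are positive. We call any two-action automaton with these properties a *branch automaton*, however it reacts to the levels.

Any P-model scheme can be run in a fuzzy environment by reading $\beta_q$ as a reward with probability $\beta_q$. It then sees the transformed environment of [6, Theorem 1], in which each law $\mathbf d$ is replaced by the law $\tilde{\mathbf d}$ on $\{0,1\}$ with the same mean. We call such a scheme a *binarized automaton*. BIFLA itself keeps unbounded counts and is not a finite automaton.

Hellman and Cover [7] found the best accuracy of an $N$-state test between two known laws. Cover and Hellman [8] solved the problem with two actions and two known laws whose assignment to the actions is unknown. Problems with more hypotheses were taken up by Shubert [9] and Yakowitz [10]. Leighton and Rivest [11] used the Markov chain tree theorem to bound finite-memory estimators. A recent survey is [12]. The testing and selection results above assume a finite list of known laws. An LA must compare unknown laws by their means, including laws of different shapes whose means nearly agree.

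## 3. Memory-Efficient Learning Automaton Schemes in Fuzzy Environments

We first introduce the constant that gives the exact memory cost. We then describe SDLA and prove the main results.

### 3.1. Dispersion of the Feedback in Fuzzy Environments

For $X\sim\mathbf d$ and a baseline $\theta$, define the expected gain $G(\theta)=\mathrm E(X-\theta)_+$ and the expected loss $L(\theta)=\mathrm E(\theta-X)_+$. Put
$$\sigma_R(\mathbf d)=\min_{0\le\theta\le1}\Big[(R-1)\max\{G(\theta),L(\theta)\}+\min\{G(\theta),L(\theta)\}\Big]. \tag{3}$$
In particular, $\sigma_2(\mathbf d)$ is the mean absolute deviation about a median.

**Theorem 1.** *Let $\mathbf d$ have mean $\xi$.*

*(a) $\frac{R-1}{2}\mathrm E|X-\xi|\le\sigma_R(\mathbf d)\le\frac R2\mathrm E|X-\xi|$.*

*(b) $\sigma_R(\mathbf d)\le\sigma_R(\tilde{\mathbf d})=\min\{R\xi(1-\xi),\,(R-1)\xi,\,(R-1)(1-\xi)\}$.*

*(c) There are $u_0\in[1,R-1]$ and $\phi:B\to[u_0-R,u_0]$ with $\mathrm E\phi(X)=0$ and $\mathrm E[X\phi(X)]=\sigma_R(\mathbf d)$.*

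*Proof.* $G$ is nonincreasing, $L$ is nondecreasing, and both equal $\frac12\mathrm E|X-\xi|$ at $\theta=\xi$. This gives (a).

By convexity, $G(\theta)\le\xi(1-\theta)$ and $L(\theta)\le(1-\xi)\theta$, with equality for $\tilde{\mathbf d}$. For $\tilde{\mathbf d}$ the bracket in (3) is linear on $[0,\xi]$ and on $[\xi,1]$. Evaluating it at $0$, $\xi$, and $1$ gives (b).

Let $\Phi$ be the compact convex set of functions on $B$ with values in $[u_0-R,u_0]$ for some $u_0\in[1,R-1]$. The bracket in (3) equals
$$\max_{1\le u_0\le R-1}\big[u_0G(\theta)+(R-u_0)L(\theta)\big]=\max_{\phi\in\Phi}\mathrm E[(X-\theta)\phi(X)].$$
Its minimum is unchanged if $\theta$ ranges over $\mathbb R$. The expectation is affine in each of $\theta$ and $\phi$, so the minimax theorem lets us exchange the two extrema. The infimum over $\theta$ is $-\infty$ unless $\mathrm E\phi(X)=0$, and (c) follows. □

Part (c) is a variant of the gain-loss duality of Bernardo and Ledoit [13].

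### 3.2. Signed-Digit Learning Automaton Scheme in Fuzzy Environments

To profit from a small $\rho_r$, a counter should move only as often as the two feedback signals differ, weighted by the size of the difference. Storing one signal in order to subtract the next multiplies the number of states by $Q$. Storing a single binary digit does not work either, since close numbers such as $7$ and $8$ differ in every digit. We use a redundant expansion, in the spirit of Avizienis's carry-free arithmetic [14].

Let $J=\lceil\log_2(Q+1)\rceil$. For $x,y\in\{0,\dots,Q\}$, let $z_j=\lfloor x/2^j\rfloor-\lfloor y/2^j\rfloor$. Let $c_j\in\{-1,0,1\}$ be congruent to $z_j$ modulo $3$. The *signed digits* of the pair are
$$e_j(x,y)=(z_j-c_j)-2(z_{j+1}-c_{j+1})+c_0\mathbf 1\{j=0\},\qquad 0\le j<J. \tag{4}$$
Lemma 1 will show that $|e_j|\le3$, and that $e_j$ depends on $x$ only through $\lfloor x/2^j\rfloor \bmod 6$.

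#### 3.2.1. Two-Action Fuzzy Environments

SDLA has a depth $n\ge1$ and a parameter $\eta\in[0,1]$ that keeps comparisons from stalling. It compares $\alpha_1$ and $\alpha_2$ in a *duel*.

**1) Initialization.** A counter $k$ is set to $0$.

**2) Action Selection.** In state $k$ the LA selects $\alpha_1$. In a state $(k,j,z)$ it selects $\alpha_2$. These two interactions form a *round*.

**3) State Update.** In state $k$, on feedback $\beta_x$, the LA draws $j\in\{0,\dots,J-1\}$ with probability $2^j/(2^J-1)$. It moves to $(k,j,\lfloor x/2^j\rfloor \bmod 6)$.

From that state, with probability $\eta/(1+\eta)$, it moves to $k+1$ or $k-1$ with equal chances. Otherwise, on feedback $\beta_y$, it moves to $k+\operatorname{sgn}e_j(x,y)$ with probability $|e_j(x,y)|/3$, and to $k$ with the remaining probability.

**4) Convergence Judgment.** Action $\alpha_1$ wins when $k=n$, and $\alpha_2$ wins when $k=-n$.

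#### 3.2.2. Multi-Action Fuzzy Environments

The winner of each duel meets the next action, as in Algorithm 1.

> **Algorithm 1** The Signed-Digit LA Scheme
>
> **Require:** depth $n$ and parameter $\eta$.
> 1. Set $i=1$.
> 2. For $r=2,\dots,R$, run the duel between $\alpha_i$ and $\alpha_r$, and let $i$ be the index of the winner.
> 3. Enter an absorbing state that always selects $\alpha_i$.

The total number of states is
$$N=\binom R2(2n-1)(6J+1)+R. \tag{5}$$

### 3.3. Theoretical Analyses

#### 3.3.1. Accuracy and Convergence Rate of SDLA

**Lemma 1.** *The digit $e_j(x,y)$ depends on $x$ only through $\lfloor x/2^j\rfloor \bmod 6$, and $|e_j|\le3$. Moreover,*
$$\sum_j2^je_j=x-y,\qquad \sum_j2^j|e_j|\le6|x-y|. \tag{6}$$

*Proof.* The residue modulo $6$ determines the $j$-th binary digit of $x$. It also determines $\lfloor x/2^j\rfloor$ and $\lfloor x/2^{j+1}\rfloor$ modulo $3$. Given $y$, it therefore determines $c_j$, $c_{j+1}$, and $z_j-2z_{j+1}$, which is the difference of the $j$-th binary digits. These determine $e_j$.

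For $j\ge1$, the number $e_j$ is a multiple of $3$ with absolute value at most $4$, so $|e_j|\le3$. Also $|e_0|=|z_0-2z_1+2c_1|\le3$.

The first sum in (6) telescopes to $z_0=x-y$, since $z_J=c_J=0$. If $x=y$, all digits vanish. If $j\ge1$ and $2^j\ge|x-y|$, then $|z_j|$ and $|z_{j+1}|$ are at most $1$. They then equal their residues, and $e_j=0$. Thus only indices with $2^j\le|x-y|$ contribute to the second sum, and these powers of two add up to at most $2|x-y|$. □

**Theorem 2.** *($\epsilon$-optimality) Let $\eta>0$, or let $R=2$. In every environment with a unique optimal action, SDLA converges with probability one, and*
$$1-\nu_{\mathbf D}(*)\le\sum_{r\ne*}\exp\Big(-\frac{n\Delta_r}{3(\rho_r+\eta)}\Big). \tag{7}$$
*A duel between $\alpha_*$ and $\alpha_r$ takes at most $24n/\Delta_r$ interactions on average. If $\eta>0$, every duel takes at most $4n^2/\eta$ on average. With $\eta=1/n$, SDLA is $\epsilon$-optimal and*
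$$\liminf_{n\to\infty}\frac1N\log\frac1{1-\nu_{\mathbf D}(*)}\ge\frac{\gamma(\mathbf D)}{3R(R-1)(6J+1)}. \tag{8}$$

*Proof.* Consider a duel between actions with feedback $X$ and $Y$. Let $U$ and $V$ be the probabilities that a round with $\eta=0$ raises and lowers the counter. Put $c=Q/(3(2^J-1))$, so that $1/6\le c\le1/3$. Lemma 1 gives
$$U-V=c\,\mathrm E(X-Y),\qquad U+V\le6c\,\mathrm E|X-Y|. \tag{9}$$
For general $\eta$, the probabilities are $U'=(U+\eta/2)/(1+\eta)$ and $V'=(V+\eta/2)/(1+\eta)$.

In a duel between $\alpha_*$ and $\alpha_r$, orient the counter toward $\alpha_*$. Then
$$b:=\frac{U'-V'}{U'+V'}\ge\frac{c\Delta_r}{6c\rho_r+\eta}\ge\frac{\Delta_r}{6(\rho_r+\eta)}.$$
By the gambler's ruin formula, $\alpha_*$ loses with probability at most $(V'/U')^n\le e^{-2nb}$. Each pair of actions meets at most once, so a union bound gives (7), provided all duels end.

The drift per round in this duel is at least $\Delta_r/12$. By Wald's identity, the duel lasts at most $12n/\Delta_r$ rounds on average. In an arbitrary duel, a round moves the counter with probability at least $\eta/2$. The expected number of moves is $n^2$ if $b=0$, and otherwise it is $(n/b)\tanh(n\operatorname{artanh}b)\le n^2$. This proves both time bounds and the convergence.

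Inequality (8) follows from (5) and (7). If several actions are optimal, a suboptimal one can be the final winner only by defeating an optimal one. The same estimate shows that the probability of this tends to zero. □

Feedback with arbitrary values in $[0,1]$ can be rounded at random to a neighboring level. This keeps the means and increases each $\rho_r$ by at most $1/Q$, so Theorem 2 also covers S-model environments.

#### 3.3.2. Comparison with All Other Schemes

We use the following reduction. Let an automaton have initial law $\pi_0$ and transition matrix $P$, and restart it with probability $z$ at each step. Its stationary law becomes $z\pi_0(I-(1-z)P)^{-1}$, which tends to the long-run state frequencies as $z\to0$. For fixed $z$, this law is continuous in $\pi_0$ and $p$. Hence, in any finite set of environments, the frequencies (2) are limits of those of $N$-state automata whose $p$ and $F$ are everywhere positive. We call these *positive automata*.

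For a positive automaton, introduce an edge $e=(s,s',r,q)$ from $s$ to each $s'\ne s$, with weight $p_s(r)d_{r,q}F(s'|s,r,q)$. A *tree* is a spanning tree whose $N-1$ edges all point toward a root. The Markov chain tree theorem [11] states that the stationary probability of a state is proportional to the sum, over trees with that root, of the product of the edge weights. Therefore
$$\nu_{\mathbf D}(i)\ \propto\ \sum_Tp_{\mathrm{root}(T)}(i)\prod_{e\in T}\mathrm{weight}_{\mathbf D}(e). \tag{10}$$

The next lemma is the bound of Hellman and Cover [7] in our setting.

**Lemma 2.** *Let $0<c\le C$, and suppose $c\,d_{r,q}\le d'_{r,q}\le C\,d_{r,q}$ for all $r,q$. Every $N$-state automaton satisfies*
$$\nu_{\mathbf D}(i)\big(1-\nu_{\mathbf D'}(i)\big)\le(C/c)^{N-1}\big(1-\nu_{\mathbf D}(i)\big)\nu_{\mathbf D'}(i).$$

*Proof.* For a positive automaton, passing from $\mathbf D$ to $\mathbf D'$ multiplies each term of (10) by a number in $[c^{N-1},C^{N-1}]$. So the odds of $\alpha_i$ change by a factor of at most $(C/c)^{N-1}$. The general case follows by taking limits. □

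**Theorem 3.** *For every $\epsilon$-optimal sequence of automata and every environment with $\gamma=\gamma(\mathbf D)<1$,*
$$\limsup\frac1N\log\frac1{1-\nu_{\mathbf D}(*)}\le\log\frac{1+\gamma}{1-\gamma}. \tag{11}$$

*Proof.* Let $r$ attain the minimum in (1), and fix $\tau\in(\gamma,1)$. Put $S=\operatorname{sgn}(X_*-X_r)$. Reweight the joint law of $(X_*,X_r)$ by the density $(1-\tau S)/(1-\tau\mathrm ES)$. Let $\mathbf D'$ have the two resulting marginals as its rows $*$ and $r$, with the other rows unchanged. Then
$$\xi'_*-\xi'_r=\frac{\Delta_r-\tau\rho_r}{1-\tau\mathrm ES}<0.$$
So $\nu_{\mathbf D'}(*)\to0$, while $\nu_{\mathbf D}(*)\to1$.

All likelihood ratios, including the ratio $1$ of the unchanged rows, lie between $(1-\tau)/(1-\tau\mathrm ES)$ and $(1+\tau)/(1-\tau\mathrm ES)$. By Lemma 2, eventually
$$1-\nu_{\mathbf D}(*)\ge\Big(\frac{1-\tau}{1+\tau}\Big)^{N-1}.$$
Now let $\tau$ decrease to $\gamma$. □

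For $\gamma\le1/2$, the right side of (11) is at most $2.2\gamma$. By (8), SDLA is within a factor $O(R^2J)$ of every $\epsilon$-optimal competitor in all such environments at once. This includes competitors designed for one particular environment.

**Theorem 4.** *Let $R=2$ and $Q\ge3$. Require accuracy at least $2/3$ in every environment with $\gamma(\mathbf D)\ge1/2$.*

*(a) SDLA meets the requirement with $78J+15$ states.*

*(b) Every automaton that meets it has $(N+1)^N\ge Q+1$, so $N=\Omega(\log Q/\log\log Q)$.*

*(c) Every binarized automaton that meets it has $N>\lfloor(Q-1)/2\rfloor\log2$.*

*(d) Every branch automaton that meets it has $N>Q/\log_2(4Q(Q+1))$.*

*Proof.* (a) Take $n=7$ and $\eta=0$ in (5) and (7), and note that $e^{-7/6}<1/3$.

(b) Let $\mathcal C_q$ be the collection of recurrent classes when both actions always return $\beta_q$. There are at most $(N+1)^N$ possible collections, so it suffices to show that these are distinct.

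Suppose $\mathcal C_q=\mathcal C_{q'}$ with $q<q'$. These classes are then closed in every environment supported on $\{\beta_q,\beta_{q'}\}$. Let one action return $\beta_{q'}$ with probability $\kappa<1$, and let all other feedback be $\beta_q$. Every transition possible at $\kappa=0$ remains possible, so the recurrent classes and the transient states do not depend on $\kappa$. The absorption probabilities and the stationary laws of the classes solve nonsingular linear systems. Hence $\nu_{\mathbf D}$ is continuous at $\kappa=0$.

For $\kappa>0$, the perturbed action is optimal and $\gamma=1$. Either action may be the perturbed one. So both have frequency at least $2/3$ at $\kappa=0$, which is impossible.

(c) Put $q=\lfloor(Q-1)/2\rfloor$. Let the two actions always return $\beta_q$ and $\beta_{q+1}$, in either order. Both environments have $\gamma=1$. After the transformation, their likelihood ratios lie between $q/(q+1)$ and $(q+1)/q$. Lemma 2 gives $4\le(1+1/q)^{2(N-1)}$, so $N-1\ge q\log2$.

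(d) Put $\kappa=1/(4Q)$. Let $\mathbf d^q$ return $\beta_q$ with probability $1-\kappa$, and a uniformly chosen level otherwise. The laws $\mathbf d^{q+1}$ and $\mathbf d^q$ have gap $\Delta=(1-\kappa)/Q$. Their mean absolute difference is at most $\Delta+2\kappa\le2\Delta$, so their relative gap is at least $1/2$.

By renewal, a branch automaton has $\nu_{\mathbf D}(1)/\nu_{\mathbf D}(2)=\tau_1(\mathbf d_1)/\tau_2(\mathbf d_2)$, where $\tau_r$ is the mean length of a stay with $\alpha_r$. The requirement gives
$$\tau_1(\mathbf d^{q+1})\ge2\tau_2(\mathbf d^q),\qquad \tau_2(\mathbf d^{q+1})\ge2\tau_1(\mathbf d^q).$$
Thus $\tau_1\tau_2$ grows by a factor of at least $4^Q$ from $\mathbf d^0$ to $\mathbf d^Q$. This factor is the ratio of the odds of $\alpha_1$ in the environments $(\mathbf d^Q,\mathbf d^0)$ and $(\mathbf d^0,\mathbf d^Q)$. All their entries lie in $[\kappa/(Q+1),1]$, so Lemma 2 gives $4^Q\le(4Q(Q+1))^{2(N-1)}$. □

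#### 3.3.3. The Exact Memory Cost

Fix a law $\mathbf d$ that is not a point mass, a radius $\delta\in(0,1]$, and $\epsilon\in(0,1/3]$. Consider the environments whose rows are all within total variation distance $\delta$ of $\mathbf d$, and whose gaps $\Delta_r$, $r\ne *$, are all at least $\Delta$. Let $N^*(\mathbf d,\delta,\Delta,\epsilon)$ be the least number of states that gives accuracy at least $1-\epsilon$ in all of them. Write
$$\Lambda=\log\frac{(R-1)(1-\epsilon)}{\epsilon}.$$

Lemma 2 would allow every state to serve all $R$ actions at once. To rule this out, we show that the trees with different roots share a single budget of $2(N-1)$ edges. The proof combines Foster's identity for effective resistances [15, 16] with the known comparison between a chain and its symmetrization (see [17]).

**Lemma 3.** *Consider an irreducible chain on $N$ states, with parallel edges allowed. There are numbers $c(e)\ge0$ with $\sum_ec(e)=2(N-1)$ and the following property. Fix any root, and draw a tree $T$ with that root with probability proportional to its weight. Then, for all $x_e\ge0$,*
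$$\mathrm E\prod_{e\in T}(1+x_e)\le\exp\Big(\sum_ec(e)x_e\Big). \tag{12}$$
*In particular, $\Pr\{e\in T\}\le c(e)$.*

*Proof.* Let $\pi$ be the stationary law. For an edge $e$ from $s$ to $s'$, let $f(e)$ be $\pi(s)$ times its weight. Let $\mathbf a_e=\mathbf 1_s-\mathbf 1_{s'}$, a difference of unit vectors. Replacing the weights by $f$ does not change the law of $T$, because each state other than the root has exactly one outgoing edge in $T$.

Put $\mathbf K=\sum_ef(e)\mathbf 1_s\mathbf a_e^{\mathrm T}$. At each state the inflow of $f$ equals the outflow, so
$$\mathbf S:=\tfrac12(\mathbf K+\mathbf K^{\mathrm T})=\tfrac12\sum_ef(e)\mathbf a_e\mathbf a_e^{\mathrm T}.$$
Define, without reference to a root,
$$c(e)=f(e)\max_{\mathbf y}\big(2\mathbf a_e^{\mathrm T}\mathbf y-\mathbf y^{\mathrm T}\mathbf S\mathbf y\big).$$
Adding a constant to $\mathbf y$ changes nothing, so we may set the root coordinate to zero. Delete that coordinate from all vectors and matrices. Now $\mathbf S$ is positive definite, $c(e)=f(e)\mathbf a_e^{\mathrm T}\mathbf S^{-1}\mathbf a_e$, and
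$$\sum_ec(e)=\operatorname{tr}(2\mathbf S\mathbf S^{-1})=2(N-1).$$

By Tutte's matrix-tree theorem [18], $\det\mathbf K$ is the total $f$-weight of the trees with the given root. The left side of (12) is the factor by which this total grows when each $f(e)$ is increased by $x_ef(e)$. If we also add the reverse of $e$ with weight $x_ef(e)$, the total can only grow further. The left side is therefore at most
$$\frac{\det(\mathbf K+\mathbf M)}{\det\mathbf K},\qquad \mathbf M=\sum_ex_ef(e)\mathbf a_e\mathbf a_e^{\mathrm T}.$$

For $\tau\in[0,1]$, the symmetric part of $\mathbf K+\tau\mathbf M$ dominates $\mathbf S$. So $\mathbf y=(\mathbf K+\tau\mathbf M)^{-1}\mathbf a_e$ exists and satisfies $\mathbf a_e^{\mathrm T}\mathbf y\ge\mathbf y^{\mathrm T}\mathbf S\mathbf y$. It follows that
$$f(e)\,\mathbf a_e^{\mathrm T}\mathbf y\le f(e)\big(2\mathbf a_e^{\mathrm T}\mathbf y-\mathbf y^{\mathrm T}\mathbf S\mathbf y\big)\le c(e).$$
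Consequently,
$$\frac{\mathrm d}{\mathrm d\tau}\log\det(\mathbf K+\tau\mathbf M)=\sum_ex_ef(e)\,\mathbf a_e^{\mathrm T}(\mathbf K+\tau\mathbf M)^{-1}\mathbf a_e\le\sum_ec(e)x_e.$$
Integrating over $[0,1]$ proves (12). Differentiating (12) at $x=0$ gives the last claim. □

**Lemma 4.** *Let $\mathbf d$ and $\mathbf d'$ have the same support, with $-v\le\log(d'_q/d_q)\le u$ on it. Assume that $u,v>0$, $u\le(R-1)v$, $v\le(R-1)u$, and $H:=u+v\le1/4$. Let $\mathbf D_i$ have row $i$ equal to $\mathbf d'$ and all other rows equal to $\mathbf d$. If an $N$-state automaton has $\nu_{\mathbf D_i}(i)\ge1-\epsilon$ for every $i$, then*
$$R\Lambda\le(N-1)H\big(1+8\sqrt H\big). \tag{13}$$

*Proof.* Since $\Lambda$ is continuous in $\epsilon$, we may assume the automaton is positive. Let $\mathbf D_0$ have all rows equal to $\mathbf d$, and keep only edges of positive weight. Let $\mathsf P_i$ be the law on trees proportional to the terms of (10) for $\nu_{\mathbf D_0}(i)$, with expectation $\mathrm E_i$. Each $\mathsf P_i$ is a mixture over roots, so Lemma 3 applies to all of them with the same $c(e)$.

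For $e=(s,s',r,q)$, put $\ell_i(e)=\mathbf 1\{r=i\}\log(d'_q/d_q)$. We extend functions of edges to trees by summation. With $Z_{ik}=\mathrm E_k\exp\ell_i(T)$, formula (10) shows that $\nu_{\mathbf D_i}(k)$ is proportional, as $k$ varies, to $\nu_{\mathbf D_0}(k)Z_{ik}$.

*Step 1: reduction to a sum over edges.* The arithmetic-geometric mean inequality gives
$$R\Lambda\le\frac1{R-1}\sum_{i\ne k}\log\frac{\nu_{\mathbf D_i}(i)}{\nu_{\mathbf D_i}(k)}=\frac1{R-1}\sum_{i\ne k}\log\frac{Z_{ii}}{Z_{ki}}.$$
The sums run over ordered pairs. For the equality, the factors $\nu_{\mathbf D_0}$ cancel, and we exchange $i$ and $k$ in the denominators.

Let $\tilde{\mathsf P}_i$ have density $\exp(\ell_i)/Z_{ii}$ with respect to $\mathsf P_i$. By Jensen's inequality, $\log(Z_{ii}/Z_{ki})\le\tilde{\mathrm E}_i[\ell_i(T)-\ell_k(T)]$. Therefore
$$R\Lambda\le\sum_i\tilde{\mathrm E}_ih_i(T),\qquad h_i=\ell_i-\frac1{R-1}\sum_{k\ne i}\ell_k. \tag{14}$$

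*Step 2: centering.* Put $a=(v-u)/(R-2)$ if $R>2$. If $R=2$, then $u=v$ and we put $a=0$. Let $g=u-a=v-(R-1)a$. The assumptions on $u$ and $v$ give $0\le g\le H$, and we have $Ra+2g=H$.

Define $g_i(e)=(h_i(e)-a)_+$. If $e$ has feedback $\beta_q$ and $\ell=\log(d'_q/d_q)$, then
$$\sum_ig_i(e)=(\ell-a)_++(-\ell-(R-1)a)_+\le g.$$
Indeed, the middle expression is convex in $\ell$ and equals $g$ at both $\ell=u$ and $\ell=-v$. Every tree has $N-1$ edges, so (14) yields
$$R\Lambda\le R(N-1)a+\sum_i\tilde{\mathrm E}_ig_i(T). \tag{15}$$

*Step 3: the cost of the tilting.* Let $I_i=\tilde{\mathrm E}_i\ell_i(T)-\log Z_{ii}$ be the Kullback-Leibler divergence of $\tilde{\mathsf P}_i$ from $\mathsf P_i$. Jensen's inequality gives
$$\tilde{\mathrm E}_i\ell_i(T)\le\log\frac{\mathrm E_i\exp(2\ell_i(T))}{Z_{ii}},\qquad \log Z_{ii}\ge\mathrm E_i\ell_i(T).$$
Applying both claims of Lemma 3, we obtain
$$I_i\le\sum_ec(e)\Big[\big(\exp(2\ell_i(e))-1\big)_++2\big(-\ell_i(e)\big)_+\Big].$$
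For each edge, the bracket is nonzero for at most one $i$, and it is at most $3H$. Hence $\sum_iI_i\le6(N-1)H$.

*Step 4: the common budget.* Put $\tau=H^{-1/2}$. The variational inequality for relative entropy and (12) give
$$\tau\,\tilde{\mathrm E}_ig_i(T)\le I_i+\log\mathrm E_i\exp(\tau g_i(T))\le I_i+\sum_ec(e)\big(\exp(\tau g_i(e))-1\big).$$
Since $\tau g_i(e)\le\sqrt H\le1/2$, we have $\exp(\tau g_i(e))-1\le(1+\sqrt H)\tau g_i(e)$. Summing over $i$ gives
$$\sum_i\tilde{\mathrm E}_ig_i(T)\le(N-1)\big[6H^{3/2}+2g(1+\sqrt H)\big]\le(N-1)\big[2g+8H^{3/2}\big].$$
Insert this in (15) and use $Ra+2g=H$. □

We now build an automaton that matches Lemma 4. It uses rarely left terminal states, as in [7]. It also produces exponential weights from Poisson-weighted runs of successes, an idea from the exponential Bernoulli race of Dughmi et al. [19].

**Lemma 5.** *Let $\lambda\delta\ge R+1$ and $\lambda\delta^2>3$. There are automata, indexed by a small $\zeta>0$, with at most*
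$$\lambda\big(\sigma_R(\mathbf d)+10R\delta\big)+5R+1$$
*states and the following property. As $\zeta\to0$, we have $\nu_{\mathbf D}(i)\to w_i/\sum_rw_r$, uniformly over environments whose rows are within $\delta$ of $\mathbf d$. The positive numbers $w_i=w_i(\mathbf D)$ satisfy*
$$\frac{w_r}{w_i}\le\Big(1-\frac3{\lambda\delta^2}\Big)^{-2}\exp\big(\lambda(\xi_r-\xi_i)\big). \tag{16}$$

*Proof.* Let $\theta$ attain (3), and write $G=G(\theta)$ and $L=L(\theta)$. Put
$$a_r=\mathrm E(X_r-\theta)_++2\delta,\qquad b_r=\mathrm E(\theta-X_r)_++2\delta.$$
Then $a_r-b_r=\xi_r-\theta$, and
$$a_r\in[G+\delta,G+3\delta],\qquad b_r\in[L+\delta,L+3\delta],\qquad a_r,b_r\le3. \tag{17}$$

Let $\kappa=1/(12R)$. A state can make a move with probability $\kappa a_r$ as follows. With probability $3\kappa$ it selects $\alpha_r$, and on feedback $\beta$ it moves with probability $((\beta-\theta)_++2\delta)/3$. Moves with probability $\kappa b_r$ are similar. Each state below has at most $2R$ moves, so they can be attempted on disjoint events. Unless stated otherwise, the remaining probability is spent selecting $\alpha_1$ and staying put.

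The automaton has a hub and, for each $i$, a chain of *links* leading outward from the hub. Each link joins two junction states. In stationarity, the flows across a link in the two directions are equal. Put
$$n_0=\lfloor\lambda\min\{G,L\}\rfloor,\quad n_1=\lfloor\lambda(G-L)_+/R\rfloor,\quad n_2=\lfloor\lambda(L-G)_+/R\rfloor,\quad K=\lceil5\lambda\delta\rceil.$$

*Simple links.* Chain $i$ begins with the following links.

| Number of links | Outward probability | Inward probability |
|---|---|---|
| $n_0$ | $\kappa a_i$ | $\kappa b_i$ |
| $n_1$ for each $r\ne i$ | $\kappa a_i$ | $\kappa a_r$ |
| $n_2$ for each $r\ne i$ | $\kappa b_r$ | $\kappa b_i$ |

Up to a factor common to all $i$, these links multiply the stationary mass by $a_i^{k_G}b_i^{-k_L}$, where
$$k_G=n_0+Rn_1\in[\lambda G-R-1,\lambda G],\qquad k_L=n_0+Rn_2\in[\lambda L-R-1,\lambda L].$$
Over all chains they use $R[n_0+(R-1)(n_1+n_2)]\le\lambda\sigma_R(\mathbf d)$ states.

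*Two run links.* The first joins an inner junction $s_0$ to an outer junction $s'$, using extra states $s_1,\dots,s_K$. Let $m_k=\lambda^{k_G+k}/(k_G+k)!$ and $m=\sum_{k=0}^Km_k$. The moves are as follows.

- For $k<K$, state $s_k$ moves to $s_{k+1}$ with probability $\kappa a_i$.
- For $k\le K$, state $s_k$ moves to $s'$ with probability $\kappa^{K+1-k}m_k/m$.
- For $k\ge1$, state $s_k$ otherwise returns to $s_0$.
- State $s'$ moves to $s_0$ with probability $\kappa$.

The stationary law satisfies $\pi(s_k)=\pi(s_0)(\kappa a_i)^k$. Flow balance then gives
$$\frac{\pi(s')}{\pi(s_0)}=\frac{\kappa^K}{m}\sum_{k=0}^Km_ka_i^k.$$
The second run link uses $b_i$ and $k_L$ in place of $a_i$ and $k_G$, with the inner and outer junctions exchanged. It divides the mass by the corresponding sum.

*Terminal link.* The last link has outward probability $\kappa$ and inward probability $\zeta$. Its outer state always selects $\alpha_i$.

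The run links and terminal links use $R(2K+3)$ states, which gives the stated total. The ratios between nonterminal masses do not depend on $\zeta$, and they are uniformly bounded by (17). So the terminal states take all the mass as $\zeta\to0$, uniformly in $\mathbf D$. Their masses are proportional to
$$w_i=\frac{\sum_{k=k_G}^{k_G+K}(\lambda a_i)^k/k!}{\sum_{k=k_L}^{k_L+K}(\lambda b_i)^k/k!}.$$

By (17) and $\lambda\delta\ge R+1$, the interval $[k_G,k_G+K]$ contains $[\lambda a_i-\lambda\delta,\lambda a_i+\lambda\delta]$. Chebyshev's inequality for a Poisson variable shows that the numerator lies between $(1-3/(\lambda\delta^2))\exp(\lambda a_i)$ and $\exp(\lambda a_i)$. The same holds for the denominator with $b_i$. Since $a_i-b_i=\xi_i-\theta$, (16) follows. □

**Theorem 5.** *(Exact memory cost) For every $R\ge2$, every law $\mathbf d$ that is not a point mass, every $\delta\in(0,1]$, and every $\epsilon\in(0,1/3]$,*
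$$\sigma_R(\mathbf d)\le\liminf_{\Delta\to0}\frac{\Delta N^*}{\Lambda}\le\limsup_{\Delta\to0}\frac{\Delta N^*}{\Lambda}\le\sigma_R(\mathbf d)+10R\delta. \tag{18}$$
*In particular, both limits tend to $\sigma_R(\mathbf d)$ as $\delta\to0$. If only binarized automata are allowed, (18) holds with $\sigma_R(\tilde{\mathbf d})$ in place of $\sigma_R(\mathbf d)$.*

*Proof.* Write $\sigma=\sigma_R(\mathbf d)$, which is positive by Theorem 1(a). Take $u_0$ and $\phi$ from Theorem 1(c), and put
$$d'_q=d_q\big(1+\Delta\phi(\beta_q)/\sigma\big).$$
For small $\Delta$, this is a law within $\delta$ of $\mathbf d$, and its mean is larger by exactly $\Delta$. Let $h=\Delta/(\sigma-R\Delta)$. The log-likelihood ratios lie in $[-(R-u_0)h,\,u_0h]$. Lemma 4 applies with $H=Rh$ and gives
$$N^*-1\ge\frac{\Lambda}{h\big(1+8\sqrt{Rh}\big)}.$$
This proves the lower bound.

For the upper bound, fix $\tau>0$ and apply Lemma 5 with $\lambda=(1+\tau)\Lambda/\Delta$. By (16), for small $\Delta$,
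$$\sum_{r\ne*}\frac{w_r}{w_*}\le\Big(1-\frac3{\lambda\delta^2}\Big)^{-2}\exp(-\tau\Lambda)\frac{\epsilon}{1-\epsilon}<\frac{\epsilon}{1-\epsilon}.$$
A small enough $\zeta$ then gives accuracy at least $1-\epsilon$ throughout the class. Let $\Delta\to0$ and then $\tau\to0$.

A binarized automaton sees only the means. The means of the laws within $\delta$ of $\mathbf d$ fill a neighborhood of $\xi$ contained in $[\xi-\delta,\xi+\delta]$. Applying (18) to $\tilde{\mathbf d}$ in the P-model proves the last claim. □

The automaton of Lemma 5 is tuned to $\mathbf d$. Signed digits remove the need to know where the feedback is concentrated, while keeping the cost linear in $R$ apart from the factor $\Lambda$.

**Corollary 1.** *Fix $\rho\in(0,1]$. Consider the environments with gaps at least $\Delta$ in which any two independent feedback signals, from the same or different actions, differ by at most $\rho$ on average. For all small enough $\Delta$, the least number of states that gives accuracy $1-\epsilon$ on this class is $\Omega(R\rho\Lambda/\Delta)$ and $O(JR\rho\Lambda/\Delta)$. The implied constants are absolute.*

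*Proof.* For the lower bound, apply Theorems 1(a) and 5 to the law on $\{0,1\}$ with mean $\rho/4$, with $\delta=\rho/4$. All laws in this neighborhood have mean at most $\rho/2$, so the resulting environments belong to the class.

For the upper bound, let $U_i$ and $V_i$ be as in (9) for a round between $\alpha_i$ and $\alpha_1$. Put $a_i=U_i+\rho$ and $b_i=V_i+\rho$. Then (17) holds with $G=L=0$ and $\delta=\rho$. Also $a_i-b_i=c(\xi_i-\xi_1)$, where $c\ge1/6$. Use the construction of Lemma 5 with these values and $\lambda=12\Lambda/\Delta$.

A move with probability $\kappa a_i$ is now made directly with probability $\kappa\rho$. With a further probability $\kappa$, the automaton plays a round and moves if the outcome is upward. Moves with probability $\kappa b_i$ use the downward outcome. Each such move needs $6J$ helper states. Watched on the original states, the chain is that of Lemma 5, and the mass of the helper states vanishes as $\zeta\to0$.

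Thus (16) holds with $c\lambda\ge2\Lambda/\Delta$ in the exponent, and the accuracy follows as in Theorem 5. The number of states is $O(JRK)=O(JR\rho\Lambda/\Delta)$. □

## 4. Numerical Results

The values in this section are evaluations of the formulas above. No simulation is involved.

### 4.1. Memory Cost in P-model Environments

For binary feedback with reward probability $\xi$, Theorem 1(b) gives three regimes.

- If $\xi<1/R$, the best baseline is $\theta=0$, as in a reward-inaction scheme.
- If $\xi>1-1/R$, it is $\theta=1$, as in an inaction-penalty scheme.
- Between these values it is $\theta=\xi$, as in a reward-penalty scheme.

So each of the three classical update styles minimizes memory on its own range of reward probabilities.

### 4.2. Memory Cost in Fuzzy Environments

Table 1 lists the constants of Theorem 5. The first three laws are rows of the environments $E_6$ and $E_7$ in [6].

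**Table 1:** Memory constants with and without the binary transformation.

| Law $\mathbf d$ | $\sigma_2(\mathbf d)$ | $\sigma_2(\tilde{\mathbf d})$ | $\sigma_{10}(\mathbf d)$ | $\sigma_{10}(\tilde{\mathbf d})$ |
|---|---|---|---|---|
| $[0.1,0.2,0.7]$ | 0.2 | 0.2 | 1.4 | 1.6 |
| $[0.6,0.2,0.2]$ | 0.3 | 0.3 | 1.8 | 2.1 |
| $[0.1,0.8,0.1]$ | 0.1 | 0.5 | 0.5 | 2.5 |
| Uniform on $\{0.49,0.50,0.51\}$ | 1/150 | 0.5 | 1/30 | 2.5 |

The transformation costs little or nothing when most feedback is crisp. It multiplies the memory by $5$ for the third law and by $75$ for the fourth.

For the task of Theorem 4 with 20-bit feedback, that is, $Q=2^{20}-1$, SDLA uses 1,575 states. Every branch automaton needs more than 24,000 states, and every binarized automaton needs more than 360,000.

## 5. Conclusion

A fuzzy environment and its binary transformation have the same optimal action, but the memory they require can differ by an arbitrarily large factor. We determined the local memory cost exactly for every number of actions. We also gave one scheme, SDLA, that comes within a factor $O(R^2\log Q)$ of the best error exponent in every environment with relative gap at most $1/2$.

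Three questions remain open. We have not shown that the logarithmic cost in $Q$ must multiply the cost in the gap, since the two lower bounds are proved separately. We do not know whether the factor $R^2$ in (5) can be reduced to $R$ outside the class of Corollary 1. Finally, the tuned automaton of Lemma 5 may converge exponentially slowly, and we do not know whether a fast scheme attains the exact constant.
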